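# Minimax limits for profile transport costs of random objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Müller base conformal prediction in metric spaces on the conditional profile average transport cost. We study how accurately this cost can be estimated when the predictor is scalar, the conditional distance profiles have bounded second derivatives in the predictor, and the profile densities lie in a sufficiently large Hölder ball. On every bounded separable space of negative type the cost can be estimated uniformly at the rate $1/\log n$, and on one such space no estimator does better. No polynomial rate is attainable on the 2-Wasserstein space over $[0,1]$. On the sphere $\mathbb S^p$ the minimax exponent is of order $1/p$ for large $p$, and it is below the one-dimensional exponent $2/5$ when $p\ge23$. We also construct compact spaces that meet the hypotheses of Zhou and Müller's rate theorem for the cost, with continuity of the profile densities understood on their supports, on which its conclusion fails for every estimator.

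## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns any score into prediction sets with marginal coverage. Coverage at a given predictor level calls for a score adapted to the conditional law of the response (Chernozhukov et al., 2021). For a response $Y$ in a metric space $(\mathcal M,d)$, Zhou and Müller (2025) build such a score from the *conditional distance profiles* and the *conditional profile average transport cost* (CPC),

$$F_{\omega,x}(t)=\mathbb P\{d(\omega,Y)\le t\mid X=x\},\qquad C(\omega\mid x)=\mathbb E\Big[\int_0^\infty|F_{\omega,x}(t)-F_{Y,x}(t)|\,dt\ \Big|\ X=x\Big].$$

Their population prediction sets are sublevel sets of $C(\cdot\mid x)$.

Their Theorem 3 states uniform rates for a local linear estimator of the CPC, in terms of the covering number $N(\epsilon)$ of $\mathcal M$. With the best bandwidth, the rate is $(\log n/n)^{2/5}$ if $N(\epsilon)\lesssim\epsilon^{-v}$, and $n^{-4/(10+v)}$ if $\log N(\epsilon)\lesssim\epsilon^{-v}$ with $v<2$. We ask what the best possible rates are.

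The only smoothness in $x$ that the theorem imposes on the conditional law concerns the ball probabilities $F_{\omega,x}(t)$. The CPC, however, is the expectation of a function of the whole profile $F_{Y,x}$, which need not be a function of the distance from $Y$ to any one point. Passing from the profiles to the cost is therefore an inverse problem, and we show that it is severely ill-posed.

Earlier work mainly addresses recovery of the whole law. Ball probabilities need not determine it (Davies, 1971), but they do under strong negative type (Lyons, 2013; Dubey et al., 2024). For one-dimensional projections in Euclidean space, quantitative Cramér–Wold theorems give Hölder stability with dimension-dependent exponents (Bobkov and Götze, 2024; Niles-Weed and Shkrob, 2026; Zighem, 2026). Stability becomes logarithmic when the directions are restricted (arXiv:2612.32456). These lower bounds do not transfer to the CPC, which integrates one particular function dictated by the law itself. Qiu et al. (2026) obtain polynomial rates for forest estimates of conditional profiles, and use a score that avoids transport between profiles. We know of no earlier minimax lower bound for the CPC.

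We make four contributions. The first three concern models with twice differentiable profiles and Hölder profile densities, as specified in Section 2. First, we show that $1/\log n$ is the exact worst-case rate among bounded separable spaces of negative type. The upper bound needs no entropy condition. Second, we exclude every polynomial rate on the Wasserstein space over $[0,1]$, and the rate $(\log n/n)^{2/5}$ on spheres of dimension at least 23. Third, on spheres of dimension at least nine and on the worst-case space, we show that prediction sets with conditional coverage throughout the model class must extend beyond the population set by a corresponding distance. Fourth, we give counterexamples to both parts of Theorem 3 of Zhou and Müller, under the reading of their density assumption explained in Section 3. We also identify a stronger smoothness condition that removes the obstruction at a fixed predictor level.

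Section 2 sets up the model, Section 3 states the lower bounds, and Section 4 gives estimators and upper bounds. Proofs are collected in the Supplement.

## 2 Conditional distance profiles and transport costs

The letters $c$ and $K$ denote positive constants that may change from line to line. The space $\mathcal M$ is separable with diameter at most $D$. It is of *negative type* if $d(y,z)=\|\Phi(y)-\Phi(z)\|^2$ for a map $\Phi$ into a Hilbert space. Subsets of Hilbert spaces and geodesic spheres are of negative type. So is the 2-Wasserstein space $\mathcal W$ of distributions on $[0,1]$, which is isometric to the set of their quantile functions in $L^2(0,1)$.

Write $W(F,G)=\int_0^\infty|F-G|$, which for distribution functions is the 1-Wasserstein distance. For Borel probability measures $P,Q$ on $\mathcal M$, put

$$F^P_\omega(t)=P\{y:d(\omega,y)\le t\},\quad C_P(\omega)=\int W(F^P_\omega,F^P_y)\,P(dy),\quad \Delta(P,Q)=\sup_{\omega,t}|F^P_\omega(t)-F^Q_\omega(t)|.$$

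The triangle inequality gives $W(F^P_y,F^P_z)\le d(y,z)$. Hence $C_P$ and $g(y)=W(F^P_\omega,F^P_y)$ are 1-Lipschitz. Moreover,

$$\Big|C_Q(\omega)-C_P(\omega)-\int g\,d(Q-P)\Big|\le2\sup_yW(F^P_y,F^Q_y)\le2D\Delta(P,Q).\tag{1}$$

A *model* consists of a law for $X\in[0,1]$ and conditional laws $P_x$ for $Y$, so that $C(\omega\mid x)=C_{P_x}(\omega)$. Fix $L,B>0$ and $\gamma\in[0,1]$.

**(M1)** $X$ has a density that is at least $1/2$ on $[0,1]$.

**(M2)** For all $\omega,t$, the map $x\mapsto F_{\omega,x}(t)$ has a second derivative bounded in absolute value by $L$.

**(M3)** Every profile has a density $f$ on $[0,\infty)$ with $f\le B$ and $|f(s)-f(t)|\le B|s-t|^\gamma$.

For $\gamma=0$, (M3) only bounds the densities. Zhou and Müller also bound them from below on their supports. That excludes every law with a positive continuous density on $\mathbb S^p$, $p\ge2$, since then $f(t)\asymp t^{p-1}$ near zero. We therefore omit the condition here and restore it in Theorem 2.

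For $n$ independent observations, the minimax risk is

$$R_n(\mathcal M)=\inf_{\hat C}\ \sup_{\text{(M1)–(M3)}}\ \mathbb E\sup_{\omega,x}|\hat C(\omega\mid x)-C(\omega\mid x)|.$$

## 3 Lower bounds for object data

**Theorem 1.** *Let $L>0$ and $\gamma\in[0,1]$, and let $B$ exceed a constant that is absolute in a) and c) and depends on $p$ in b). The following hold for all large $n$.*

*a) There is a fixed bounded separable space $\mathcal M_*$ of negative type with $R_n(\mathcal M_*)\ge c/\log n$. The same bound holds on a compact Euclidean set that depends on $n$ and has ambient dimension $O(\log n)$.*

*b) For the geodesic sphere with $p\ge9$, $R_n(\mathbb S^p)\ge c\,n^{-8/(p-2)}$.*

*c) $R_n(\mathcal W)\ge c(\log n)^{-41}$.*

*Each bound already holds for estimating $C(\omega\mid1/2)$ at one point $\omega$, which may depend on $n$.*

The proof uses responses on a family of orbits indexed by $u\in[-1,1]$. The profile of a response depends only on its orbit, and its transport distance to the central profile is comparable to $|u|$. Ball probabilities are much smoother in $u$, because they average over a high-dimensional orbit. Two mixing laws with many equal moments thus give profiles within $O(n^{-2})$ of each other and yet well-separated costs.

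The same construction limits prediction sets. Let $q_\alpha(x)$ be the $(1-\alpha)$-quantile of $C(Y\mid x)$ under $P_x$, and define the population set $O_\alpha(x)=\{\omega:C(\omega\mid x)\le q_\alpha(x)\}$.

**Corollary 1.** *Fix $\alpha\in(0,1/4]$. Consider $\mathcal M_*$ or $\mathbb S^p$ as in Theorem 1, and let $r_n$ be the corresponding lower rate. Suppose that a prediction set $\hat O$ satisfies $\mathbb P\{Y_{n+1}\in\hat O(1/2)\mid X_{n+1}=1/2\}\ge2/3$ in every model obeying (M1)–(M3). For large $n$ there is such a model, with $Y$ independent of $X$, in which $\hat O(1/2)$ contains a point at distance at least $cr_n$ from $O_\alpha(1/2)$ with probability at least $1/10$.*

We next impose the remaining hypotheses of Zhou and Müller's Theorem 3. They require profile densities that are continuous and bounded below on their supports. On a bounded space this is impossible if continuity is meant on all of $[0,\infty)$, so we read it as continuity on the support. In our examples the supports are not intervals.

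**Theorem 2.** *In each case below there are a compact metric space whose closed balls form a VC class, and a family of models, with these properties: $X$ is uniform; (M2) holds with $L=1/4$; $F_{\omega,x}(t)$ is 2-Lipschitz in $\omega$; and every profile has a density that is continuous on its support, with values there in $[1/18,2]$. For every sequence of estimators, one fixed model in the family satisfies*

$$\limsup_{n\to\infty}\ \mathbb P\Big\{\sup_\omega|\hat C_n(\omega\mid1/2)-C(\omega\mid1/2)|\ge cr_n\Big\}\ge\frac14.$$

*a) For any given $v>2$: $N(\epsilon)\lesssim\epsilon^{-v}$ and $r_n=n^{-6/v}$.*

*b) For any given $v>0$: $\log N(\epsilon)\lesssim\epsilon^{-v}$ and $r_n=(\log n)^{-3/v}$.*

Case a) with $v>15$ contradicts their Theorem 3 a), and case b) with $v<2$ contradicts their Theorem 3 b).

## 4 Estimation and upper bounds

### 4.1 Local empirical estimates

Divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal bins. Let $\hat P_x$ be the empirical law of the responses whose predictors share a bin with $x$, or a fixed point mass if that bin is empty. Set

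$$\hat C(\omega\mid x)=C_{\hat P_x}(\omega).\tag{2}$$

We analyze (2) through the maximum mean discrepancy (Gretton et al., 2012) given by

$$\mathcal E^2(P,Q)=\iint\frac{(P-Q)(dy)\,(P-Q)(dz)}{2e^{d(y,z)}-1}.$$

The kernel is a decreasing function of the distance with values in $(0,1]$. The inner integral is therefore at most $\Delta(P,Q)$ in absolute value, and $\mathcal E^2\le2\Delta$.

### 4.2 Theoretical results

The main tool is a stability inequality in which no dimension appears.

**Theorem 3.** *Let $\mathcal M$ be separable and of negative type, with diameter at most $D$. Let the profiles of $P$ satisfy (M3), and let $Q$ be arbitrary. For every integer $k\ge2$,*

$$\sup_\omega|C_P(\omega)-C_Q(\omega)|\le K/k+e^{Kk_\gamma}\mathcal E(P,Q),$$

*where $k_\gamma=k$ for $\gamma>0$, $k_0=k\log k$, and $K$ depends only on $D,B,\gamma$.*

For $\gamma>0$, profiles within a small $\Delta$ of each other thus give costs within $K/\log(1/\Delta)$. The construction for Theorem 1 a) shows that this order is sharp.

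**Theorem 4.** *The estimator (2) yields the following bounds.*

*a) On every separable space of negative type with diameter at most $D$, $R_n\lesssim1/\log n$ if $\gamma>0$, and $R_n\lesssim\log\log n/\log n$ if $\gamma=0$. The constants depend only on $D,B,\gamma,L$.*

*b) $R_n(\mathbb S^p)\lesssim n^{-1/(6p+6)}$.*

In particular, $R_n(\mathcal M_*)\asymp1/\log n$ for $\gamma>0$ and large $B$. Theorem 2 b) with $v>3$ shows that negative type cannot be dropped from the bound for $\gamma=0$.

The obstruction disappears if smoothness is tested on Lipschitz functions. Fix $x$ and $h>0$. Let the weights $s_j$ depend only on the predictors, vanish for $|X_j-x|>h$, and satisfy $\sum s_j=1$ and $\sum s_j(X_j-x)=0$. Local linear weights have these properties. Put

$$\tilde F_{\omega,x}(t)=\sum_js_j\mathbf 1\{d(\omega,Y_j)\le t\},\qquad\tilde C(\omega\mid x)=\sum_js_jW(\tilde F_{\omega,x},\tilde F_{Y_j,x}).$$

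**Proposition 1.** *Suppose that $x'\mapsto\int g\,dP_{x'}$ has a second derivative bounded by $L$ for every 1-Lipschitz $g$. On any separable space with diameter at most $D$, conditionally on the predictors,*

$$\mathbb E\sup_\omega|\tilde C(\omega\mid x)-C(\omega\mid x)|\le\sum_j|s_j|\Big\{2\,\mathbb E\sup_\omega W(\tilde F_{\omega,x},F_{\omega,x})+\frac{Lh^2}2\Big\}+\frac D2\Big(\sum_js_j^2\Big)^{1/2}.$$

Beyond the error of the profiles, only the usual one-dimensional bias and variance terms remain.

## 5 Discussion

Smooth conditional profiles do not suffice to estimate the CPC at the one-dimensional smoothing rate. Proposition 1 gives an assumption that closes this gap at a fixed predictor level.

Our results do not contradict the asymptotic coverage theorems of Zhou and Müller. Those assume a Lipschitz conditional distribution function for the cost, whereas the cost has atoms in the models of Corollary 1. Our lower bounds are also worst-case and asymptotic, and say little about moderate samples.

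The exact exponents on $\mathbb S^p$ and $\mathcal W$ remain open, and we have not tried to optimize the exponent 41. We also do not know whether the factor $\log\log n$ is needed when $\gamma=0$.

## Supplement

### S1 Auxiliary results

Let $\phi(s)=(1-s^2)_+^3$, so that $|\phi''|\le6$. The first lemma is Le Cam's two-point argument.

**Lemma 1.** *If the profiles of $P$ and $Q$ satisfy (M3) and $\Delta(P,Q)\le L/(96n^2)$, every estimator of $C(\omega\mid1/2)$ has maximal risk at least $|C_P(\omega)-C_Q(\omega)|/4$.*

*Proof.* Take $X$ uniform, and compare $P_x\equiv P$ with the bump model

$$P_x=P+\phi\{4n(x-1/2)\}(Q-P).$$

Both satisfy (M1)–(M3). The bump has length $1/(2n)$, so with probability at least $1/2$ it contains no $X_i$. On that event the two sampling laws coincide. The two risks therefore sum to at least half the difference of the targets. ∎

Moment matching for the absolute value goes back to Lepski et al. (1999); see also Cai and Low (2011). Here the integrand depends on the measures being constructed, so one pair must work for all functions comparable to $|u|$. We adapt the square interpolation nodes of Špalek (2008) and Bun and Thaler (2015).

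**Lemma 2.** *For $\Lambda\ge1$ and an integer $k\ge2$, there are symmetric, finitely supported probability measures $\mu_0,\mu_1$ on $[-1,1]$, with equal moments up to order $2k$, such that*

$$\int g\,d(\mu_1-\mu_0)\ge\frac\sigma{200\Lambda k}\quad\text{whenever }\sigma>0\text{ and }\sigma|u|\le g(u)\le\Lambda\sigma|u|.$$

*Moreover, $\mu_0\{0\}\ge1-\Lambda^{-2}$, and $|u|\ge1/(50\Lambda k)$ on the support of $\mu_1$.*

*Proof.* Let $a=(50\Lambda)^{-2}$ and $S=\{2\}\cup\{j^2:1\le j\le k\}$. Put

$$q(z)=\prod_{s\in S}(1-z/s),\qquad H(z)=z(z-a)q(z).$$

Give each root $z$ of $H$ the weight $w_z=a/H'(z)$. Lagrange interpolation shows that $\sum_zw_zz^i=0$ for $0\le i\le k$. We have $w_0=-1$ and $w_a=1/q(a)\ge1$. Furthermore,

$$|q'(j^2)|=\frac{|1-j^2/2|}{j^2}\cdot\frac{(k-j)!(k+j)!}{2(k!)^2}\ge\frac18,\qquad|q'(2)|\ge\frac{|\sin(\pi\sqrt2)|}{2\pi\sqrt2}\ge\frac1{10}.$$

Hence $|w_{j^2}|\le16a/j^4$ and $|w_2|\le4a$, so $\sum_{z\in S}|w_z|\sqrt z\le25a$.

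The signed measure $\nu=\frac12\sum_zw_z(\delta_{\sqrt z/k}+\delta_{-\sqrt z/k})$ annihilates polynomials of degree at most $2k$, and

$$\int g\,d\nu\ge\frac{\sigma(\sqrt a-25\Lambda a)}k=\frac\sigma{100\Lambda k}.$$

Its positive and negative parts have a common mass in $[1,1+25a]$. Normalizing them gives $\mu_1$ and $\mu_0$, respectively. ∎

**Lemma 3.** *Let $u\mapsto T_u$ be a random entire function, real on the real axis, with $|T_u|\le4$ for complex $|u|\le20$. Let $G_i$ be the distribution function of $T_U$, where $U\sim\mu_i$ is independent of $T$. Then*

$$\|G_1-G_0\|_\infty\le e^{-k}+\sup_{u\in[-1,1]}\int_k^\infty|\mathbb Ee^{\mathrm i\xi T_u}|\,\frac{d\xi}\xi.$$

*Proof.* Let $\varphi_i$ be the characteristic function of $G_i$. Fourier inversion bounds the left side by $\pi^{-1}\int_0^\infty|\varphi_1-\varphi_0|\,d\xi/\xi$. The holomorphic function $u\mapsto\mathbb Ee^{\mathrm i\xi T_u}-1$ is bounded by $4\xi e^{4\xi}$ on $|u|<20$. Cauchy's estimates and the equality of moments give

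$$|\varphi_1(\xi)-\varphi_0(\xi)|\le4\xi e^{4\xi}20^{-2k}.$$

The range $\xi\le k$ thus contributes at most $e^{4k}20^{-2k}\le e^{-k}$. For $\xi>k$, bound $\varphi_0$ and $\varphi_1$ separately. ∎

### S2 Proofs of Theorem 1 and Corollary 1

A bounded Lipschitz density is $\gamma$-Hölder for every $\gamma\le1$, so we check (M3) only for $\gamma=1$.

**Part a).** Let $\mathcal M_\ell=[-1,1]\times(\mathbb S^2)^{\ell+2}$, with

$$d^2\{(s,z),(s',z')\}=\frac18\Big\{(s-s')^2+\rho_1+\rho_2+\frac1\ell\sum_{i=3}^{\ell+2}\rho_i\Big\},\qquad\rho_i=\frac{|z_i-z_i'|^2}4.$$

This is isometric to a compact subset of $\mathbb R^{3\ell+7}$ with diameter below one. Let $\Pi_s$ be the uniform law on $\{s\}\times(\mathbb S^2)^{\ell+2}$. Seen from any center, the $\rho_i$ are independent and uniform on $[0,1]$ under $\Pi_s$.

Fix $\varepsilon\in(0,1/16]$. Apply Lemma 2 with $k=48\ell$ and $\Lambda=8/\varepsilon$, and set

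$$P_i=\varepsilon\Pi_1+(1-\varepsilon)\int\Pi_{\varepsilon u/20}\,\mu_i(du).$$

Because of the independent summand $(\rho_1+\rho_2)/8$, every squared distance has a density $h\le8$ that is 64-Lipschitz. The profile density $2t\,h(t^2)$ therefore satisfies (M3) with $B=272$.

Apply Lemma 3 to the squared distance from any center. The last $\ell$ summands bound its characteristic function by $(16\ell/\xi)^\ell$, whence

$$\Delta(P_0,P_1)\le e^{-48\ell}+3^{-\ell}.$$

The $P_0$-profile of $y=(s,z)$ depends only on $s$. By symmetry of $\mu_0$, its second moment is $(s^2-2\varepsilon s)/8$ plus a constant. Choose $\omega$ with first coordinate zero. Since $t^2$ is 2-Lipschitz on $[0,1]$,

$$\varepsilon|s|/16\le W(F^{P_0}_\omega,F^{P_0}_y)\le|s|/2\qquad(|s|\le\varepsilon).$$

Lemma 2 and (1) give $C_{P_1}(\omega)-C_{P_0}(\omega)\ge c/\ell-2\Delta(P_0,P_1)$. Taking $\ell=\lceil3\log n\rceil$ in Lemma 1 proves the bound on $\mathcal M_\ell$.

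To obtain $\mathcal M_*$, glue all the $\mathcal M_\ell$ at one base point, measuring distances between pieces through that point. Place the embeddings $\Phi$ of the pieces in orthogonal Hilbert spaces, with the base point at the origin. This shows that $\mathcal M_*$ is of negative type. For a law on $\mathcal M_\ell$, the profile at a center in another piece is a translate of the profile at the base point, whose density vanishes at zero. Hence (M3) and the bound on $\Delta$ persist.

**Part b).** Put $m=m_1=\lfloor(p+1)/2\rfloor\ge5$ and $m_2=p+1-m$. Let $Z_1,Z_2$ be independent and uniform on $\mathbb S^{m_1-1}$ and $\mathbb S^{m_2-1}$, and define

$$Y_u=(Z_1\cos\vartheta_u,\ Z_2\sin\vartheta_u),\qquad\vartheta_u=\pi/6+u/20.$$

Apply Lemma 2 with $\Lambda=13m$, and let $P_i$ be the law of $Y_U$ with $U\sim\mu_i$.

For a unit vector $e$, the variable $T_u=\langle e,Y_u\rangle$ meets the hypotheses of Lemma 3. For $u\in[-1,1]$ it is a linear combination of one coordinate of $Z_1$ and one of $Z_2$, in suitable bases, and one coefficient is at least $1/4$. The coordinate densities are proportional to $(1-s^2)_+^{(m_i-3)/2}$, and so are bounded and Lipschitz. The density $h$ of $T_U$ inherits these properties. The profile density $h(\cos t)\sin t$ on $[0,\pi]$ thus satisfies (M3), with $B$ depending only on $p$.

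The coordinate of $Z_i$ has characteristic function

$$\chi_i(\xi)=\Gamma(\nu_i+1)(2/\xi)^{\nu_i}J_{\nu_i}(\xi),\qquad\nu_i=m_i/2-1,$$

where $J_\nu$ is the Bessel function. Lemma 3 gives

$$\Delta(P_0,P_1)\le\eta:=e^{-k}+\max_i\int_{k/4}^\infty|\chi_i(\xi)|\,\frac{d\xi}\xi.\tag{3}$$

By invariance under $O(m_1)\times O(m_2)$, the $P_0$-profile of a point $y$ in the support of $Y_u$ depends only on $u$. With $U\sim\mu_0$,

$$\mathbb E\langle y,Y_U\rangle^2=\cos^2\vartheta_u\,\frac{\mathbb E\cos^2\vartheta_U}{m_1}+\sin^2\vartheta_u\,\frac{\mathbb E\sin^2\vartheta_U}{m_2}.$$

On $[-1,1]$ we have $\cos2\vartheta_u\ge0.4$ and $\sin2\vartheta_u\ge0.8$. The display is therefore affine in $\cos^2\vartheta_u$ with slope at least $0.4/m$, and $|\cos^2\vartheta_u-\cos^2\vartheta_0|\ge0.04|u|$. The squared inner product is a 4-Lipschitz function of both the geodesic and the chordal distance. For either metric, and $\omega_0$ in the support of $Y_0$, it follows that

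$$\frac{|u|}{250m}\le g_0(y):=W(F^{P_0}_{\omega_0},F^{P_0}_y)\le\frac{|u|}{20}.$$

Lemma 2 now yields, with an absolute constant $c$,

$$\int g_0\,d(P_1-P_0)\ge\delta:=\frac c{m^2k}.\tag{4}$$

For fixed $p$, the bound $J_\nu(\xi)=O(\xi^{-1/2})$ gives $\eta\lesssim k^{-(m-1)/2}$. Take $k=\lceil Kn^{4/(m-1)}\rceil$, with $K$ so large that $\eta\le L/(96n^2)$. Then $\eta=o(\delta)$. By (1) and Lemma 1, the risk is at least $cn^{-4/(m-1)}\ge cn^{-8/(p-2)}$.

**Part c).** Use the laws of part b) with the chordal metric, $m_1=m_2=m=\lceil5\log n\rceil$ and $k=12m$. Since $|J_\nu|\le1$ and $\Gamma(\nu+1)\le(\nu+1)^\nu$, we have $|\chi_i(\xi)|\le(m/\xi)^{m/2-1}$. Thus (3) and (4) hold with $\eta\le4e^{-m/2}$ and $\delta\asymp m^{-3}$.

Let $\iota(s)=s$ and $e_j(s)=\sqrt2\sin(j\pi s)$. Then $\iota+\sum a_je_j$ is a quantile function whenever $\sqrt2\pi\sum j|a_j|\le1$. Identify $\mathbb R^4$ with the span of $e_1,\dots,e_4$, and $\mathbb R^{2m}$ with the span of the next $2m$ functions. Let $V\in\mathbb R^4$ have a fixed smooth density $\varrho$ supported in the unit ball, and put

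$$r=(2m+4)^{-3/2}/200,\qquad\tau=\delta/12,\qquad w=(r\tau)^4.$$

Let $G_i$ be the law of $\iota+r(\tau V+Z)$, where $Z\sim P_i$ is independent of $V$. Let $R$ be the law of $\iota+(9e_1+V)/200$. These are laws on $\mathcal W$. Define $Q_i=wG_i+(1-w)R$.

We first check (M3). For $v\in\mathbb R^4$, the density of $|V-v|^2$ at $s>0$ is

$$\frac s2\int_{\mathbb S^3}\varrho(v+\sqrt s\,\theta)\,d\theta.$$

The contributing directions have measure at most $K\min(1,s^{-3/2})$. This density is therefore bounded and Lipschitz on $\mathbb R$, uniformly in $v$. Under $G_i$, the squared distance from any center has the form $(r\tau)^2|V-v|^2$ plus an independent variable. As $\mathcal W$ has diameter one, the profile densities of $G_i$ have supremum and Lipschitz constant at most $K/w$. The same argument gives the bound $K$ for $R$. Hence $Q_i$ satisfies (M3) with an absolute $B$.

Given $V$, membership in a ball restricts $Z$ to a possibly empty cap. Thus $\Delta(Q_0,Q_1)\le\eta$.

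Take $\omega=\iota+r\omega_0$ and $y=\iota+r(\tau v+z)$ in the support of $G_0$ or $G_1$. Their distances to points in the support of $G_0$ are at most $4/200$, and those to points in the support of $R$ are at least $6/200$. Consequently

$$W(F^{Q_0}_\omega,F^{Q_0}_y)=wW(F^{G_0}_\omega,F^{G_0}_y)+(1-w)W(F^R_\omega,F^R_y).$$

The last term depends only on $v$, because $|z|=1$ and $z\perp\mathbb R^4$. It therefore integrates to zero against $G_1-G_0$. Deleting the terms $r\tau V$ and $r\tau v$ shows that $|W(F^{G_0}_\omega,F^{G_0}_y)-rg_0(z)|\le3r\tau$. By (1) and (4),

$$C_{Q_1}(\omega)-C_{Q_0}(\omega)\ge w^2r(\delta-6\tau)-2\eta\ge cm^{-81/2}$$

for large $n$. Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** Take $\varepsilon=\alpha/4$ in part a), and enlarge $\Lambda$ to $13m/\alpha$ in part b). The orbit $u=0$, which contains the chosen center $\omega$, then has $P_0$-mass $p_0>1-\alpha$. In the model $P_x\equiv P_0$, the quantile $q_\alpha$ is therefore $C_{P_0}(\omega)$. With $g(y)=W(F^{P_0}_\omega,F^{P_0}_y)$, the triangle inequality gives

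$$C_{P_0}(y)-C_{P_0}(\omega)\ge(2p_0-1)g(y)\ge g(y)/2.$$

Let $A$ be the union of the orbits indexed by the support of $\mu_1$. Then $P_1(A)\ge15/16$, and Lemma 2 gives $g\ge cr_n$ on $A$. Since $C_{P_0}$ is 1-Lipschitz, $A$ lies at distance at least $cr_n$ from $O_\alpha(1/2)$.

In the bump model of Lemma 1, coverage forces $P_1\{\hat O(1/2)\cap A\}>0$ with probability at least $2/3-1/16$. With probability at least $2/3-1/16-1/2>1/10$, this happens while the bump contains no $X_i$. That joint event has the same probability in the model $P_x\equiv P_0$. ∎

### S3 Proof of Theorem 2

The idea of hiding a change of mass from balls by compensation is due to Davies (1971).

*One block.* Let $M\ge4$ be an integer, let $\mathbb T$ be a circle of circumference 2, and put

$$\mathcal B_M=\{-1,0,1\}\times\mathbb Z_{2M+1}\times\mathbb T.$$

Write its points as $(u,a,\theta)$ and call $u$ the type. For two points, let $i\in\{0,\dots,M\}$ and $s\in[0,1]$ be the cyclic distances between their second and third coordinates. With $G_b(t)=t+bt(1-t)/2$ on $[0,1]$, define

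$$d_M=\begin{cases}2s/M,&i=0,\ u=u',\\2+2s/M,&i=0,\ u\ne u',\\3+G^{-1}_{(u+u')/2}\{(i-1+s)/M\},&i\ge1.\end{cases}$$

Each circle $\{(u,a)\}\times\mathbb T$ has diameter at most $1/2$, and distances between different circles lie in $[2,4]$. Since $G_b^{-1}$ is 2-Lipschitz, moving a point along its circle changes its distance to any other point by at most the distance moved. Hence $d_M$ is a metric.

Let $\Pi^\lambda$ have independent coordinates, with $a,\theta$ uniform and type probabilities $(\pi_{-1},\pi_0,\pi_1)=(\lambda,1-2\lambda,\lambda)$, where $\lambda\in[1/4,1/3]$. At a point of type $u$, the profile density equals

$$\frac{\pi_uM}{4M+2}\ \text{ on }\Big[0,\frac2M\Big],\qquad\frac{(1-\pi_u)M}{4M+2}\ \text{ on }\Big[2,2+\frac2M\Big],\qquad\frac{2M}{2M+1}G'_{u/2}(t-3)\ \text{ on }[3,4].$$

These values lie in $[1/18,2]$. The profile is affine in $\lambda$, with slope at most $1/M$ in absolute value. The interval $[3,4]$ alone contributes at least $\frac89\cdot\frac1{24}=\frac1{27}$ to the $W$-distance between type 0 and type $\pm1$.

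*The space.* Let $w_j=2^{-j}$ for $j\ge1$. Take $M_j=4\lceil2^{jv}\rceil$ in case a), and $M_j=4\lceil\exp(2^{jv})\rceil$ in case b). The space consists of a point $o$ and the blocks $\mathcal B_{M_j}$ with metrics $w_jd_{M_j}$. Put $\psi(o)=0$, and on block $j$ put

$$\psi(u,a,\theta)=w_j\Big(5+\frac{a+|\theta|}{2M_j+1}\Big),$$

where $a\in\{0,\dots,2M_j\}$ and $|\theta|$ is the distance to a fixed point of $\mathbb T$. Distinct points not in a common block have distance $\psi(y)+\psi(y')$. Within a block, $|\psi(y)-\psi(y')|\le d(y,y')\le\psi(y)+\psi(y')$, so this defines a metric. The space is compact, with diameter below 5.

One $\epsilon$-ball at $o$ covers all blocks with $6w_j<\epsilon$. Covering circle by circle, block $j$ needs at most $K(M_j+w_j/\epsilon)$ balls. This gives both bounds on $N(\epsilon)$.

For fixed types, $d_M$ is nondecreasing in the lexicographic order of $(i,s)$. A ball centered in block $j$ is thus the union of one set $\{\psi\le t\}\setminus\mathcal B_{M_j}$ and at most six subsets of the block of the form type × cyclic interval × arc. Balls at $o$ are sets $\{\psi\le t\}$. Each of these families has finite VC dimension, and hence so does the family of balls.

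*The models.* For $\beta\in\{0,1\}^{\mathbb N}$, let $P_x$ give mass $w_j$ to block $j$, distributed as $\Pi^{\lambda_j(x)}$, where

$$\lambda_j(x)=\frac14+\frac{\beta_j}{12}\phi\{\sqrt{M_j}(x-1/2)\}.$$

For $\omega$ in block $j$, the profile density on $[0,4w_j]$ is the block density evaluated at $t/w_j$. On the rest of its support, the closure of $\bigcup_{i\ne j}\{\psi(\omega)+w_i[5,6]\}$, it equals one. The density at $o$ also equals one on its support. The density conditions follow, and the upper bound 2 gives the Lipschitz condition in $\omega$. Only the block containing $\omega$ contributes to the dependence on $x$, so $|\partial_x^2F_{\omega,x}|\le w_j/2\le1/4$.

*The separation.* Fix all coordinates of $\beta$ except $\beta_j$. Let $P$ and $Q$ be the laws at $x=1/2$ for $\beta_j=0$ and $\beta_j=1$, so that $\Delta(P,Q)\le w_j/(12M_j)$. Let $\omega_j$ have type 0 in block $j$. For $y$ in that block,

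$$W(F^P_{\omega_j},F^P_y)=w_j^2\,W(F^{\Pi^{1/4}}_{\omega_j},F^{\Pi^{1/4}}_y)+(1-w_j)|\psi(y)-\psi(\omega_j)|,$$

where the profiles on the right use $d_{M_j}$. The last term does not involve the type, so it integrates to zero against $Q-P$. The first term vanishes on type 0. It is at least $w_j^2/27$ on each of the types $\pm1$, and each of these gains mass $w_j/12$. Since $M_jw_j^2\to\infty$, (1) gives

$$C_Q(\omega_j)-C_P(\omega_j)\ge w_j^3/162-w_j/M_j\ge w_j^3/200$$

for large $j$.

At sample size $n_j=\lfloor\sqrt{M_j}/4\rfloor$, the $j$th bump contains no predictor with probability at least $1/2$. Let $p_j(\beta)$ be the probability that the error at $(\omega_j,1/2)$ is at least $w_j^3/400$. As in Lemma 1, its average over the two values of $\beta_j$ is at least $1/4$.

Draw the $\beta_j$ as independent fair bits. The reverse Fatou lemma gives $\mathbb E\limsup_jp_j(\beta)\ge1/4$, so some fixed $\beta$ has $\limsup_jp_j(\beta)\ge1/4$. Finally, $w_j^3\asymp r_{n_j}$ in both cases. ∎

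### S4 Proof of Theorem 3

We may assume $k=2^J$. We use three classical facts (DeVore and Lorentz, 1993).

- A 1-Lipschitz function on $[-1,1]$ is uniformly within $K/k$ of a polynomial of degree at most $k$.
- There are even, nonnegative trigonometric polynomials $\mathcal K_j$ of degree at most $2^{j+1}$ with $\int_{-\pi}^\pi\mathcal K_j=1$ and $\int_{-\pi}^\pi h^2\mathcal K_j(h)\,dh\le K4^{-j}$. These are the Jackson kernels.
- A polynomial $q$ of degree $N$ with $|q|\le1$ on $[-1,1]$ satisfies $|q|\le(4+\sqrt{17})^N\le9^N$ on the complex circle $|z|=4$.

*Step 1: an algebra of controlled functions.* By Schoenberg (1938), $\kappa(y,z)=e^{-d(y,z)}$ equals $\langle\Psi(y),\Psi(z)\rangle$ for unit vectors $\Psi(y)$ in a Hilbert space. Expanding the kernel of $\mathcal E$ gives

$$\mathcal E^2=\sum_{m\ge1}2^{-m}\Big\|\int\Psi^{\otimes m}\,d(P-Q)\Big\|^2.$$

Consider finite sums $f=\sum_{m\ge0}\int\prod_{i=1}^m\kappa(\cdot,z_i)\,\nu_m(dz)$, with complex measures $\nu_m$ on $\mathcal M^m$. Let $\|f\|_*$ be the infimum of $\sum_m2^m\|\nu_m\|_{TV}$ over such representations. Product measures and the Cauchy–Schwarz inequality give

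$$\|f_1f_2\|_*\le\|f_1\|_*\|f_2\|_*,\qquad\Big|\int f\,d(P-Q)\Big|\le\|f\|_*\,\mathcal E.\tag{5}$$

For $q$ as in the third fact, the $m$th coefficient is at most $9^N4^{-m}$ in absolute value. Hence, for every probability measure $\nu$,

$$\Big\|\int q\{\kappa(\cdot,z)\}\,\nu(dz)\Big\|_*\le2\cdot9^N.\tag{6}$$

If $\zeta$ is 1-Lipschitz on $[0,D]$ with $\zeta(0)=0$, then $\zeta(-\log s)$ is bounded and $e^D$-Lipschitz on $[e^{-D},1]$. Extend it by a constant to $[-1,1]$ and approximate it by a polynomial of degree $k$. Kantorovich duality, (5) and (6) yield

$$\sup_yW(F^P_y,F^Q_y)\le K/k+K9^k\mathcal E.\tag{7}$$

*Step 2: dyadic approximation of a profile.* Fix $\omega$ and $t\in[0,D]$, and put $v(y)=F^P_y(t)-F^P_\omega(t)$. Let $f_y$ be the density of $F^P_y$. For $Z\sim P$, the angle $\pm\arccos\kappa(y,Z)$, with an independent fair sign, has density

$$p_y(\vartheta)=\tfrac12f_y(-\log\cos\vartheta)\,|\tan\vartheta|,\qquad|\vartheta|\le\arccos e^{-D}.$$

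Extend it by zero to $[-\pi,\pi]$ and then periodically. It is bounded and $\gamma$-Hölder, uniformly in $y$. For $\gamma>0$ this uses $f_y(D)=0$, which follows from continuity of $f_y$.

Let $b=\arccos e^{-t}$ and $H_y(h)=\int_{h-b}^{h+b}p_y$. Then $H_y(0)=F^P_y(t)$ and

$$|H_y(h)+H_y(-h)-2H_y(0)|\le K|h|^{1+\gamma}.$$

Write $(\mathcal K_j*\mathbf 1_{[-b,b]})(\vartheta)=q_j(\cos\vartheta)$. The polynomial $q_j$ has degree at most $2^{j+1}$ and maps $[-1,1]$ into $[0,1]$. Define

$$v_j(y)=\int q_j\{\kappa(y,z)\}\,P(dz)-F^P_\omega(t)=\int_{-\pi}^\pi\mathcal K_j(h)H_y(h)\,dh-F^P_\omega(t).$$

The second-moment bound for $\mathcal K_j$ and (6) give

$$|v_j|\le1,\qquad|v_j-v|\le K2^{-j(1+\gamma)},\qquad\|v_j\|_*\le e^{K2^j}.$$

*Step 3: exponentials.* Composing two approximations of degree $k$ would cost $e^{Kk^2}$. We avoid this by using fewer Taylor terms at finer scales.

Put $u_0=v_0$ and $u_j=v_j-v_{j-1}$, so that $k|u_j|\le a_j:=Kk2^{-j(1+\gamma)}$. For $0\le j\le J$, let

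$$N_j=\lceil2ea_j\rceil+J-j+1,\qquad E_{j,s}=\sum_{l=0}^{N_j}\frac{(\mathrm isu_j)^l}{l!}.$$

For $0\le s\le k$, since $u_j$ is real,

$$|e^{\mathrm isu_j}-E_{j,s}|\le\frac{(a_js/k)^{N_j+1}}{(N_j+1)!}\le(s/k)^22^{j-J-2}.$$

These errors sum to at most $(s/k)^2/2$, and each exponential has modulus one. Therefore

$$\Big|e^{\mathrm isv_J}-\prod_{j=0}^JE_{j,s}\Big|\le e^{(s/k)^2/2}-1\le(s/k)^2.$$

From $s\|u_j\|_*\le(k2^{-j})e^{K2^j}$ we get $\|E_{j,s}\|_*\le\exp(k2^{-j}+K2^jN_j)$. Moreover,

$$\sum_{j=0}^J2^jN_j\le Kk\sum_{j=0}^J2^{-j\gamma}+6k\le Kk_\gamma.$$

By (5), it follows that

$$\Big|\int\cos(sv_J)\,d(P-Q)\Big|\le2(s/k)^2+e^{Kk_\gamma}\mathcal E.\tag{8}$$

*Step 4: the absolute value.* The identity $|z|=\frac2\pi\int_0^\infty(1-\cos sz)s^{-2}\,ds$ gives, for $|z|\le1$,

$$\Big||z|-\frac2\pi\int_{1/k}^k\frac{1-\cos sz}{s^2}\,ds\Big|\le\frac2k.$$

Together with (8) and $|v-v_J|\le K/k$, this shows that

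$$\Big|\int|v|\,d(P-Q)\Big|\le K/k+ke^{Kk_\gamma}\mathcal E.$$

Integrating over $t\in[0,D]$ bounds $|\int g\,d(P-Q)|$, uniformly in $\omega$. The theorem follows from (1) and (7) after enlarging $K$. ∎

### S5 Proofs of Theorem 4 and Proposition 1

**Theorem 4.** Let $N=\lceil n^{1/3}\rceil$. For a bin $I$, let $n_I$ be its count, $\hat P_I$ its empirical law, and $P_I$ the law of $Y$ given $X\in I$. Since $0\le F\le1$, (M2) gives $|\partial_xF|\le1+L$. Hence $\Delta(P_I,P_x)\le(1+L)/N$ for $x\in I$.

The discrepancy $\mathcal E$ is a Hilbert distance between means of unit vectors, and $\mathcal E^2\le2$. Thus

$$\mathbb E\{\mathcal E^2(\hat P_I,P_I)\mid n_I\}\le\frac2{n_I+1}.$$

By (M1), $\mathbb E(n_I+1)^{-1}\le2N/n$. Summing over bins and using $\mathcal E^2\le2\Delta$ gives

$$\mathbb E\sup_x\mathcal E(\hat P_x,P_x)\le2N/\sqrt n+\sqrt{2(1+L)/N}\le Kn^{-1/6}.$$

Apply Theorem 3 with $P=P_x$ and $Q=\hat P_x$. Choose $k\asymp\log n$ if $\gamma>0$, and $k\asymp\log n/\log\log n$ if $\gamma=0$, so that $e^{Kk_\gamma}\le n^{1/12}$. This proves a).

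Caps in $\mathbb S^p$ form a VC class, so $\mathbb E\{\Delta^2(\hat P_I,P_I)\mid n_I\}\le K/(n_I+1)$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). As above, $\mathbb E\sup_x\Delta(\hat P_x,P_x)\le Kn^{-1/6}$.

For $g$ as in (1) and $r\le1$, let $g_r(y)$ be the average of $g$ over the cap of radius $r$ at $y$. Then $|g-g_r|\le r$, and Fubini's theorem gives $|\int g_r\,d(P-Q)|\le Kr^{-p}\Delta(P,Q)$. By (1), the risk is at most $K(r+r^{-p}n^{-1/6})$. Taking $r=n^{-1/(6p+6)}$ proves b). ∎

**Proposition 1.** Put $g_\omega(y)=W(F_{\omega,x},F_{y,x})$. Replacing $\tilde C$ by $\sum_js_jg_\omega(Y_j)$ changes it by at most $2\sum_j|s_j|\sup_\omega W(\tilde F_{\omega,x},F_{\omega,x})$. Since $g_\omega$ is 1-Lipschitz, Taylor's formula bounds the bias of this sum by $\frac12Lh^2\sum_j|s_j|$.

For the centered part, use $|a-b|=\int_0^1|\mathbf 1\{z<a\}-\mathbf 1\{z<b\}|\,dz$ for $a,b\in[0,1]$. With $I_j(t,z)=\mathbf 1\{z<F_{Y_j,x}(t)\}$, this gives

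$$\sup_\omega\Big|\sum_js_j\{g_\omega(Y_j)-\mathbb Eg_\omega(Y_j)\}\Big|\le\int_0^D\!\!\int_0^1\Big|\sum_js_j\{I_j(t,z)-\mathbb EI_j(t,z)\}\Big|\,dz\,dt.$$

Given the predictors, the $I_j(t,z)$ are independent Bernoulli variables. The right side therefore has expectation at most $\frac D2(\sum_js_j^2)^{1/2}$. ∎
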